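# Positioning a Mobile Service Unit on a Line by Merging Demand Points

Claude

*Autonomous unpublished manuscript*

#### Abstract

A service unit patrols uniformly a segment of prescribed positive length, which is to be placed so as to minimize the expected distance to a random demand on the line. Carrizosa, Muñoz-Márquez and Puerto showed that, when the demand takes finitely many values, all optimal positions can be found in expected linear time, with unit-cost arithmetic.

We give a short, self-contained proof. The ends of an optimal segment cut the line into three zones, and demand points of one zone can be merged at their center of gravity without moving that segment. Random merging leaves at most three points in expected linear time.

Keywords: location, patrolling, demand aggregation, randomized algorithms

## 1. Introduction

In the Weber problem a server is placed so that its mean distance to the demand is as small as possible. A server that is free to move gains nothing by doing so [4], so models of patrolling impose a minimum size on the patrolled region [3].

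Carrizosa, Muñoz-Márquez and Puerto [5] study this model on the line. They reduce it to a convex problem in one variable and characterize its solutions [5, theorems 1–3]. Their main result is that, for a demand with finite support, all these solutions can be computed in expected linear time [5, theorems 8 and 9]. We prove this result, together with the reduction and the characterization, without using any result of [3] or [5].

The proof in [5] replaces the $m$ demand points by $2m$ breakpoints with signed weights. It then needs a family of partial sums, two elimination lemmas, a bound on ties and a recurrence for the running time. This is a form of *breakpoint search*, the standard linear-time method for monotone piecewise linear equations; see [2,13], and [7] for a randomized version. The shortest accounts of the method that we know are [6, lemma 2], for weights of one sign, and [9, section 5.4], for weights of both signs, as needed here. The latter maintains a bracket for the root, a list of unresolved breakpoints, and an affine function accounting for resolved ones.

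Our proof dispenses with this bookkeeping by reducing the location problem to a smaller instance of itself. The only object maintained is a demand distribution, and the only operation is to merge some of its points. One lemma shows that merging is harmless, and the pigeonhole principle shows that it is fast. No selection routine or separate analysis of ties is needed.

The ingredients have precedents. The cancellation of errors when demand on a line is aggregated at a centroid is familiar in location theory [8]. Observations whose residuals have equal signs are aggregated in $\ell_1$ regression [14,15]. Random removal of a constant fraction of the data goes back at least to Hoare [10]. What we contribute is the three-zone merging argument that combines these ideas.

Section 2 states the model and derives the optimality condition for any demand with finite mean. Section 3 proves the main theorem, and section 4 concludes.

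## 2. Optimal patrolling areas: The general case

Let the demand $A$ be a real random variable with distribution function $F$ and $\mathrm E|A|<\infty$. The function

$$
f(t)=\mathrm E|t-A|
$$

is finite and convex, hence continuous. The expected distance to the demand from a unit patrolling $[c-k,c+k]$ is

$$
\bar d(c,k)=\frac1{2k}\int_{c-k}^{c+k}f(t)\,\mathrm dt\quad(k>0),\qquad \bar d(c,0)=f(c).
$$

For a given $l>0$, the two problems of [5] are

$$
(\mathrm P_{\geqslant})\quad \min_{c\in\mathbb R,\;k\geqslant l}\bar d(c,k),
\qquad\qquad
(\mathrm P_{=})\quad \min_{c\in\mathbb R}\bar d(c,l).
$$

Both are handled by comparing the values of $f$ at the two ends of the patrolling area. Put

$$
D(c)=f(c+l)-f(c-l).
$$

**Theorem 1** (Cf. theorems 1–3 of [5]). *Let $\mathrm E|A|<\infty$ and $l>0$.*

1. *For every $c$, the function $\bar d(c,\cdot)$ is nondecreasing. Hence $(c,l)$ solves $(\mathrm P_\geqslant)$ whenever $c$ solves $(\mathrm P_=)$.*
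2. *The function $D$ is continuous and nondecreasing, and $\bar d(\cdot,l)$ is convex with derivative $D/(2l)$.*
3. *The solutions of $(\mathrm P_=)$ form a nonempty compact interval. They are the zeros of $D$, that is, the points $c$ with*
$$
\frac1{2l}\int_{c-l}^{c+l}F(u)\,\mathrm du=\frac12 .
$$

*Proof.* We have $\bar d(c,k)=\frac12\int_0^1\bigl(f(c+ku)+f(c-ku)\bigr)\,\mathrm du$. The integrand is even and convex in $k$, so it is nondecreasing for $k\geqslant0$. This gives part 1.

The formula for the derivative is the fundamental theorem of calculus. Taking expectations in

$$
|c+l-A|-|c-l-A|=\int_{c-l}^{c+l}\bigl(2\cdot\mathbf 1_{\{A\leqslant u\}}-1\bigr)\,\mathrm du
$$

yields $D(c)=\int_{c-l}^{c+l}(2F(u)-1)\,\mathrm du$. Thus $D$ is continuous and nondecreasing, and tends to $\pm2l$ as $c\to\pm\infty$. Parts 2 and 3 follow. ∎

*Remark 1.* One also has $D(c)=2\,\mathrm E\max\{-l,\min\{l,c-A\}\}$. The optimal centers are therefore Huber's location estimates with threshold $l$ [11].

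The behavior for long patrolling areas follows at once, although section 3 does not need it.

**Corollary 1** (Cf. theorem 4 of [5]). *Let $\mathrm E|A|<\infty$, and for each $l>0$ let $c(l)$ be any solution of $(\mathrm P_=)$. Then $c(l)\to\mathrm E(A)$ as $l\to\infty$.*

*Proof.* By remark 1 and dominated convergence, $D(c)\to2(c-\mathrm E(A))$ for each fixed $c$. Given $\varepsilon>0$, we therefore have $D(\mathrm E(A)-\varepsilon)<0<D(\mathrm E(A)+\varepsilon)$ for all large $l$. Since $D$ is nondecreasing, all its zeros then lie within $\varepsilon$ of $\mathrm E(A)$. ∎

## 3. Optimal patrolling areas: The discrete case

Now let the demand be given by a list of points $x_1,\dots,x_m$ with positive probabilities $p_1,\dots,p_m$. The list need not be sorted, and points may be repeated. An arithmetic operation, a comparison or the drawing of a random index takes unit time. In particular, a value of $D$ is computed in time linear in the length of the list.

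Let $c^*$ be the smallest solution of $(\mathrm P_=)$. The ends of its patrolling area divide the line into three *zones*,

$$
(-\infty,\,c^*-l),\qquad [c^*-l,\,c^*+l),\qquad [c^*+l,\,+\infty).
$$

By theorem 1, $c<c^*$ if and only if $D(c)<0$. So two values of $D$ reveal the zone of a point $x$, even though $c^*$ is unknown:

$$
x<c^*-l\iff D(x+l)<0,\qquad\quad x<c^*+l\iff D(x-l)<0. \tag{1}
$$

Given demand points $a\leqslant b$, to *merge* $[a,b]$ is to replace all the entries of the list lying in $[a,b]$ by a single entry, with probability and position

$$
p=\sum_{x_i\in[a,b]}p_i,\qquad x=\frac1p\sum_{x_i\in[a,b]}p_ix_i .
$$

The result is again a demand distribution.

**Lemma 1.** *If the demand points $a\leqslant b$ lie in the same zone, then merging $[a,b]$ does not change $c^*$.*

*Proof.* If $t\notin(a,b)$, the function $x\mapsto|t-x|$ is affine on $[a,b]$, so merging does not change $f(t)$. Each of the two points $c^*\pm l$ is either $\leqslant a$ or $>b$, and this stays true when the point is moved slightly to the left. Hence $D$ is unchanged on $[c^*-\varepsilon,c^*]$ for some $\varepsilon>0$.

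The new function $D$ is thus negative on $[c^*-\varepsilon,c^*)$ and zero at $c^*$. It is nondecreasing by theorem 1, so $c^*$ is its smallest zero. ∎

The algorithm in table 1 applies this lemma to random pairs. In it, $D$ always refers to the current list.

**Table 1.** Computing the smallest optimal center.

> **Step 1: Merge.** While the list has more than three entries, repeat the following round.
>
> - Draw two entries independently, all entries being equally likely. Call their positions $a\leqslant b$.
> - If test (1) puts $a$ and $b$ in the same zone, merge $[a,b]$.
>
> **Step 2: Interpolate.** Among the at most six points $x_i\pm l$, let $u$ be the largest with $D(u)<0$ and $v$ the smallest with $D(v)\geqslant0$. Return
> $$\frac{uD(v)-vD(u)}{D(v)-D(u)}.$$

**Theorem 2** (Cf. theorems 8 and 9 of [5]). *For every $l>0$ and every demand given by a list of $m$ points, the set of all solutions of $(\mathrm P_=)$ is obtained exactly from two runs of the algorithm in table 1. The expected time is $O(m)$, where the expectation is over the random draws only and the implied constant is absolute.*

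*Proof.* By lemma 1, step 1 preserves $c^*$. In step 2 the points $u$ and $v$ exist, because $D(\min_i x_i-l)=-2l$ and $D(\max_i x_i+l)=2l$. They are consecutive among the points $x_i\pm l$, so $D$ is affine on $[u,v]$ and the value returned is $c^*$. A second run, on the points $-x_i$, returns the negative of the largest solution. By theorem 1, these two solutions are the endpoints of the solution set.

It remains to bound the time. A round on $n\geqslant4$ entries costs $O(n)$. Some zone contains $q\geqslant n/3$ entries, and in particular $q\geqslant2$. For the analysis, number them $1,\dots,q$ in nondecreasing order of position. If entries $i$ and $j$ are drawn, the list shrinks by at least $|i-j|$. Its expected decrease in length is therefore at least

$$
\frac1{n^2}\sum_{i,j=1}^q|i-j|=\frac{q^3-q}{3n^2}\geqslant\frac{q^3}{4n^2}\geqslant\frac n{108}.
$$

Let $n_r$ be the length of the list at the start of round $r=0,1,\dots$, with $n_r=0$ if that round is not executed. Then $\mathrm E(n_r)\leqslant(107/108)^r\,m$, so $\mathrm E\bigl(\sum_r n_r\bigr)\leqslant108\,m$. Step 2 takes constant time. ∎

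*Example 1.* Take $l=2$ and the equally likely points $-6,-4,0,1,5,7,9$. Test (1) groups them as $\{-6,-4\}$, $\{0,1\}$ and $\{5,7,9\}$. Step 1 ends with the points $-5,\frac12,7$, of probabilities $\frac27,\frac27,\frac37$. Step 2 interpolates between $D(-\frac32)=-\frac{12}7$ and $D(\frac52)=\frac47$, and returns $c^*=\frac32$.

*Remark 2.* Step 2 is the usual interpolation between breakpoints. Applied to the whole list after sorting, as in [12, section 2.1], it gives an $O(m\log m)$ method.

*Remark 3.* The random draws can be avoided by using the theorem of [1] that the element of any given rank among $n$ numbers can be found in worst-case time $O(n)$. For $n\geqslant4$, put $s=\lfloor(n-1)/3\rfloor$ and select the entries of ranks $1$, $1+s$, $1+2s$ and $1+3s$. There are only three zones, so two consecutive ones among these four entries share a zone. Merging the interval between them shortens the list by at least $s\geqslant n/6$. This gives worst-case time $O(m)$, the bound that breakpoint search attains with exact medians [2,13].

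## 4. Conclusions

We have reproved the main theorem of [5]: for a demand with finite support and any $l>0$, all optimal centers of a patrolling area of length $2l$ can be found in expected linear time. The proof rests on two facts. Optimality depends only on the mean distances to the demand from the two ends of the area, and these are unaffected by merging demand that straddles neither end.

The gain is in the argument. The order of the running time was already known, and we make no claim that merging is faster in practice than breakpoint search.
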